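\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\defn}{\textbf}
\newcommand{\rt}{\operatorname{rt}}
\newcommand{\hrt}{\widehat{\operatorname{rt}}}
\newcommand{\Var}{\operatorname{SV}}
\newcommand{\tO}{\tilde{O}}

\title{\textbf{Incremental Roundtrip Distances \\ without Predictions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The roundtrip distance between two vertices of a directed graph is the length of a shortest closed walk through both. It is finite exactly when the vertices lie in the same strongly connected component (SCC). Deng et al.\ recently used a prediction of the edge sequence to split the incremental SCC problem into small subproblems. We show that small subproblems can be found online, with no prediction, in a way that also preserves short closed walks. For every fixed $\varepsilon>0$, we obtain a randomized data structure that processes $m$ inserts with integer lengths in $[1,W]$ in total time $O(m^{1+\varepsilon}\log 2W)$ on a real RAM. It reports the roundtrip distance of any pair within a factor $(\log m)^{O(1/\varepsilon)}$ in polylogarithmic time, and maintains the girth within the same factor. The guarantees hold with high probability against an oblivious adversary, for $W\le 2^m$. The best earlier bound we know of for all pairs with polylogarithmic stretch is about $mn$, where $n$ is the number of vertices.
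\end{abstract}

\section{Introduction}\label{sec:intro}
Distances in a growing directed graph are expensive to maintain. One source can be handled in almost-linear total time~\cite{liu}, but the known structures for all pairs cost about $n$ times as much. Some polynomial overhead appears unavoidable. Under the online matrix-vector conjecture, even reachability between arbitrary pairs needs polynomial update or query time~\cite{hkns}.

\emph{Mutual} reachability escapes this barrier. Strongly connected components can be maintained under $m$ inserts in time $m^{1+o(1)}$~\cite{chen}. Deng et al.~\cite{deng} obtain time $O(m\log m\cdot\max\{\eta,1\})$ from a prediction that misplaces each edge by at most $\eta$ positions. These results say whether two vertices can reach each other. We ask whether one can also say how far apart they are.

\subparagraph*{Incremental Roundtrip Distances.}
The graph $G$ has $n$ vertices, and its $m$ weighted edges arrive one at a time. The \defn{roundtrip distance}~\cite{cw} is $\rt(u,v)=d(u,v)+d(v,u)$. It satisfies the triangle inequality, and its classes of finite distance are the SCCs. A shortest cycle through $v$ has length $\min_{u\ne v}\rt(u,v)$, and the least such length is the \defn{girth}. We want to estimate all of these quantities after every insert.

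\subparagraph*{From Predicted to Computed Subproblems.}
The algorithm of Deng et al.\ is recursive. The prediction tells it roughly when the endpoints of each edge become strongly connected. The edge is sent only to subproblems near that time, and is contracted afterwards. The analysis shows that each edge takes part in few rebuilds.

Contraction does not preserve lengths: an edge inside an old component may lie on many new short cycles. We therefore keep the plan of small, lazily rebuilt subproblems, but choose them differently. Ours are overlapping induced subgraphs, read off from the solution of a convex program on the current graph. Convexity bounds how often they change, which is the job that the error bound $\eta$ does in~\cite{deng}.

\subsection{Our Contributions}
Throughout, the insert sequence is fixed in advance but unknown to the algorithm (an \emph{oblivious} adversary), and time is measured on a real RAM.

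\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$. Consider a directed graph on $n\le m$ vertices that receives an oblivious sequence of $m$ edges with integer lengths in $[1,W]$, where $W\le2^m$. There is a randomized data structure for which the following hold with high probability.
\begin{enumerate}
\item The total update time is $O(m^{1+\varepsilon}\log 2W)$.
\item At any time, a query $(u,v)$ takes time $O(\log m\cdot\log\log(mW))$ and returns a value between $\rt(u,v)$ and $(\log m)^{O(1/\varepsilon)}\rt(u,v)$.
\item The girth, and the length of a shortest cycle through each vertex, are maintained explicitly within the same factor.
\end{enumerate}
\end{theorem}

Letting $\varepsilon$ tend to zero slowly gives stretch $m^{o(1)}$ in total time $m^{1+o(1)}\log 2W$. The main step is an incremental version of the roundtrip covers of~\cite{cw,rtz}.

\begin{theorem}\label{thm:cover}
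In the setting of Theorem~\ref{thm:main}, fix $R\ge1$. In total time $O(m^{1+6\varepsilon/7})$ one can explicitly maintain a growing family of growing vertex sets, called \defn{clusters}, with two properties. Any two vertices of a cluster have roundtrip distance at most $(\log m)^{O(1/\varepsilon)}R$ in $G$. With high probability, at all times, any two distinct vertices with $\rt(u,v)\le R$ share a cluster.
\end{theorem}

\subparagraph*{Comparison with Earlier Approaches.}
Roundtrip distances can be read from $(1+\varepsilon)$-approximate all-pairs distances. These take total time about $mn$, up to logarithmic factors with randomization~\cite{bernstein} and up to $m^{o(1)}$ deterministically~\cite{liu}. The all-pairs structures that use predictions~\cite{bfnp,mmnns} also spend at least quadratic time on sparse graphs. For the girth, Karczmarz~\cite{karczmarz} maintains a $(1+\varepsilon)$-approximation, even with deletions, in time near-linear in $m$ \emph{per update}. In almost-linear total time, running~\cite{chen} on the edges of length at most $2^i$, for each $i$, gives stretch $O(n)$.

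To our knowledge, Theorem~\ref{thm:main} is the first result that combines polylogarithmic stretch with total time $m^{1+\varepsilon}$, even for the girth alone. Some loss of accuracy is expected at this speed. Under the $k$-cycle hypothesis, approximating the girth of a static graph within a constant below $2$ takes time $m^{2-o(1)}$~\cite{dv}. We do not improve the running time for SCCs alone.

\subparagraph*{Techniques.}
We scale the rows and columns of the matrix $e^{-d(u,v)}$ until it is nearly doubly stochastic. Two vertices on a short closed walk get nearly the same column. Hence sets of the form ``all $v$ whose entry in row $u$ is large'' keep such walks intact. Three facts make these sets usable as subproblems.

First, the optimum of the scaling program only grows, and its growth pays for all changes in the scaled entries. An average vertex therefore enters only polylogarithmically many sets. Second, most vertices whose columns are spread very thinly are close, in roundtrip distance, to many other vertices. A small sample of sources covers them. Third, on vertices whose columns are concentrated on the diagonal, the scaling leaves a much sparser matrix. We handle these by scaling again, a constant number of times. None of the matrices is written down. We track each scaling on a random sample.

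\subsection{Additional Related Work}
\subparagraph*{Static Roundtrip Distances.}
Pachocki et al.~\cite{prstv} gave the first near-linear-time roundtrip covers. Chechik et al.~\cite{clrs} approximate the girth within $O(k\log k)$ in time $\tO(m^{1+1/k})$. See~\cite{cl} for recent all-pairs results. Comparing vertices by their relation to a random sample is central to~\cite{clrs}, and to incremental cycle detection in~\cite{bc}.

\subparagraph*{Sources of Our Tools.}
Our only substantial black box is Liu's single-source structure~\cite{liu}; see also~\cite{cui}. The scaling equations are a variant of the unbalanced form~\cite{cpsv} of Sinkhorn scaling~\cite{sinkhorn}, whose contraction property is known. Lemma~\ref{lem:stable} is a Pythagorean inequality in the manner of Csisz\'ar~\cite{csiszar}. Lemma~\ref{lem:dyadic} is the Rademacher--Menshov argument in variational form (see~\cite{ll}). Shared random thresholds follow Kleinberg and Tardos~\cite{kt}, and least-rank labels follow Cohen~\cite{cohen}. The repeated sparsification was suggested by kernels for dynamic matching~\cite{bhi}.

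\section{Preliminaries}\label{sec:prelim}
We first reduce each length scale to a normal form, and then study the scaling program apart from any graph.

\subsection{Model and Notation}\label{sec:model}
We assume that $G$ has no loops, and that $m$ is known and exceeds a constant depending on $\varepsilon$. Arithmetic on reals, including $\exp$ and $\ln$, has unit cost. ``With high probability'' means with probability $1-m^{-c}$ for any desired constant $c$. Hidden constants may depend on $\varepsilon$, except in the exponent $O(1/\varepsilon)$. The notation $\tO$ hides a power of $\log m$ that depends on $\varepsilon$. We use the parameters
\begin{gather*}
\delta=\varepsilon/7,\qquad Z=m^{\delta},\qquad Q=m^{\delta^2/4},\qquad \Lambda=\ln m,\qquad L=\Lambda^{7/\delta},\\
K=L^2\Lambda,\qquad \lambda=K^{-2},\qquad \theta=1/(1+\lambda),\qquad \xi=\lambda^2 .
\end{gather*}
Thus $L$, $K$, $1/\lambda$ and $1/\xi$ are all $\tO(1)$.

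\subparagraph*{Instances.}
An \defn{instance} is a directed graph of bounded degree on $N\le3m$ \defn{nodes}. It starts without edges and receives one edge per \defn{step}. Its lengths are multiples of $1/(12m)$ in $(0,1]$. A closed walk is \defn{short} if its length is at most $1$.

For a scale $R$, we build a \defn{root instance} as follows. Ignore the edges of $G$ longer than $R$. Represent each vertex by a path of nodes, joined in both directions by edges of length $1/(12m)$. When an edge of length $\ell$ arrives, extend the paths of its endpoints by one unused node each. Join these two nodes by an edge of length $\ell/(2R)$, rounded up to a multiple of $1/(12m)$.

Two simple paths in this instance have at most $6m$ edges in total. So if $\rt_G(u,v)\le R$, some short closed walk meets nodes of both $u$ and $v$. Conversely, distances in $G$ are at most $2R$ times the corresponding distances in the instance. From now on, $d$ and $\rt$ refer to the instance under discussion at the current step, and $e^{-\infty}=0$.

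\subparagraph*{Searches.}
We use the following result.

\begin{theorem}[Liu~{\cite[Theorem 1]{liu}}]\label{thm:liu}
Let a directed graph with a fixed source receive $m'$ edges with integer lengths in $[1,W']$, and let $\varepsilon'\ge\exp(-(\log m')^{0.99})$. A deterministic data structure explicitly maintains, for every vertex, an estimate between $1$ and $1+\varepsilon'$ times its distance from the source, in total time $(m')^{1+o(1)}\log W'$.
\end{theorem}

A \defn{search} applies this theorem to a growing subgraph of an instance or of its reverse. We restart the structure when the subgraph doubles, and use Dijkstra's algorithm after each insert while it has fewer than $e^{\sqrt\Lambda}$ edges. We need only distances up to $O(K)$, with additive error at most a small constant times $\xi$. We round estimates up to a correspondingly fine grid, replace those beyond the range by $\infty$, and keep the smallest value seen. A search then costs $m^{o(1)}$ amortized time per edge. Its estimates never increase, never fall below the true distance, and change $\tO(1)$ times each.

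\subsection{Warm Up: Scaling a Changing Matrix}\label{sec:scaling}
Fix $\chi\in\{0,1\}$ and $\sigma\in[e^{-K},1]$. Let $A$ be a nonnegative $N\times N$ matrix. All matrices here have row and column sums at most $m^2$. The \defn{scaling equations} are
\begin{equation}\label{eq:scale}
\alpha_v=\Big(\sigma+\chi\beta_v+\sum_w A(v,w)\beta_w\Big)^{-\theta},\qquad
\beta_v=\Big(\sigma+\chi\alpha_v+\sum_u A(u,v)\alpha_u\Big)^{-\theta}.
\end{equation}
With $y=(\ln\alpha,\ln\beta)\in\mathbb R^{2N}$, write them as $y=F(y)$. The map $F$ is $\theta$-Lipschitz in the maximum norm and sends the \defn{box} $[-2K,K]^{2N}$ into itself. So there is a unique \defn{solution}. It lies in the box and satisfies $\alpha_v,\beta_v\le1/\sigma$. It is also the stationary point of the convex function
\[
\Phi_A(y)=\sum_{u,v}A(u,v)\alpha_u\beta_v+\sum_v\big(\chi\alpha_v\beta_v+\sigma\alpha_v+\sigma\beta_v\big)+\sum_{i=1}^{2N}\frac{e^{-\lambda y_i}-1}{\lambda}.
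\]
Let $\Phi^*(A)$ be the minimum value. We call the monomials in the first two sums the \defn{terms}, and write $\mu(u,v)=A(u,v)\alpha_u\beta_v$ at the solution.

On the box, $|e^{-\lambda y_i}-1|\le3/K\le0.1$. By~\eqref{eq:scale}, at the solution both
\begin{equation}\label{eq:balance}
\sigma\alpha_v+\chi\alpha_v\beta_v+\sum_w\mu(v,w)\qquad\text{and}\qquad
\sigma\beta_v+\chi\alpha_v\beta_v+\sum_u\mu(u,v)
\end{equation}
lie within $3/K$ of $1$, since they equal $\alpha_v^{-\lambda}$ and $\beta_v^{-\lambda}$. In particular, $|\Phi^*(A)|=O(KN)$.

We record two facts about points $y$ in the box.
\begin{description}
\item[(F1)] The assignment $y_i\gets F_i(y)$ minimizes $\Phi_A$ along coordinate $i$. The last sum in $\Phi_A$ has second derivative at least $\lambda/2$ in each coordinate. So an assignment that moves $y_i$ by $s$ lowers $\Phi_A$ by at least $\lambda s^2/4$.
\item[(F2)] Suppose that we replace $j$ rows or columns of $A$ and set their coordinates to $-2K$. Then the objective rises by at most $5Kj$. Indeed, each new row or column contributes at most $m^2e^{-K}\le1$, and the last sum rises by at most $4K$ per coordinate.
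\end{description}

The next lemma says that the solution can move only if the optimum rises.

\begin{lemma}\label{lem:stable}
Let $A\le A'$ entrywise. Let $y,y'$ be their solutions, and let $x,x'$ be the vectors of terms at these solutions. Then
\[
\tfrac12\big\|\sqrt{x'}-\sqrt{x}\big\|_2^2+\tfrac\lambda4\|y'-y\|_2^2\le\Phi^*(A')-\Phi^*(A).
\]
\end{lemma}
\begin{proof}
Let $z$ be the vector of terms of $\Phi_A$ at $y'$. Since $z\le x'$,
\[
\Phi_{A'}(y')-\Phi_A(y')=\sum_j(x'_j-z_j)\ge\|\sqrt{x'}-\sqrt z\|_2^2 .
\]
The gradient of $\Phi_A$ vanishes at $y$, so we may subtract from each summand its linear approximation at $y$. Omitting terms with coefficient zero, this gives
\[
\Phi_A(y')-\Phi_A(y)\ge\sum_j\Big(z_j-x_j-x_j\ln\frac{z_j}{x_j}\Big)+\tfrac\lambda4\|y'-y\|_2^2 .
\]
As $\ln s\le2(\sqrt s-1)$, the $j$-th summand is at least $(\sqrt{z_j}-\sqrt{x_j})^2$. Add the two inequalities and use $\|a+b\|_2^2\le2\|a\|_2^2+2\|b\|_2^2$.
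\end{proof}

Lemma~\ref{lem:stable} compares all coordinates at the same two times. We need to follow each coordinate at times of its own. The \defn{square variation} $\Var(f)$ of a real sequence $f_0,\dots,f_T$ is the maximum of $\sum_j(f_{t_{j+1}}-f_{t_j})^2$ over all increasing sequences of times $t_j$.

\begin{lemma}\label{lem:dyadic}
Let $T=O(m)$. Suppose that vectors $f_0,\dots,f_T$ and numbers $E_0,\dots,E_T$ satisfy $\|f_t-f_s\|_2^2\le E_t-E_s$ for all $s\le t$. Then the square variations of the coordinates sum to $O(\Lambda^2)(E_T-E_0)$.
\end{lemma}
\begin{proof}
Every interval splits into $O(\Lambda)$ dyadic intervals, and intervals with disjoint interiors use different ones. By Cauchy--Schwarz, the square variation of a coordinate is at most $O(\Lambda)$ times the sum of its squared increments over all dyadic intervals in $[0,T]$. Sum over the coordinates. The dyadic intervals of one length contribute at most $E_T-E_0$, and there are $O(\Lambda)$ lengths.
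\end{proof}

We also allow some entries to decrease.

\begin{lemma}\label{lem:touch}
Let $A_0,\dots,A_T$ be matrices with solutions $y_0,\dots,y_T$, where $T=O(m)$. In each step some indices are \defn{touched}, and an entry can decrease only if one of its two indices is touched. If there are $U$ touches in all, the square variations of the coordinates of $y_t$ sum to $\tO(N+U)$.
\end{lemma}
\begin{proof}
Let $U_t$ count the touches up to step $t$, and fix $s<t$. Obtain $A^\circ$ from $A_s$ by zeroing the rows and columns touched in steps $s+1,\dots,t$. Then $A^\circ\le A_s$ and $A^\circ\le A_t$. By (F2), $\Phi^*(A_s)\le\Phi^*(A^\circ)+10K(U_t-U_s)$. Two applications of Lemma~\ref{lem:stable} give
\begin{align*}
\tfrac\lambda8\|y_t-y_s\|_2^2&\le\Phi^*(A_t)+\Phi^*(A_s)-2\Phi^*(A^\circ)\\
&\le\Phi^*(A_t)-\Phi^*(A_s)+20K(U_t-U_s).
\end{align*}
Apply Lemma~\ref{lem:dyadic} with $E_t=\frac8\lambda(\Phi^*(A_t)+20KU_t)$.
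\end{proof}

\section{Incremental Roundtrip Covers}\label{sec:algo}
We now describe how to process one instance with $N$ nodes. The algorithm maintains some clusters directly and passes smaller instances to recursive calls. Each call uses fresh randomness, and no decision in an instance depends on its descendants.

\subsection{Hubs, Pools and Children}\label{sec:hubs}
\subparagraph*{Hubs.}
If $N\le Z$, every node is a \defn{hub} and there is no recursion. Otherwise the hubs are the nodes sampled at level $0$ below. Each hub $u$ runs a search in each direction on the whole instance. The sum $\hrt(u,v)$ of the two estimates is at least $\rt(u,v)$, and it is at most $\rt(u,v)+1$ whenever $\rt(u,v)\le K+2$.

The cluster of $u$ is $\{v:\hrt(u,v)\le K+3\}$. We report it as the set of vertices of $G$ that its nodes represent. A node $v$ is \defn{settled} once $\hrt(u,v)\le K+1$ for some hub $u$.

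\subparagraph*{Pools and Children.}
A \defn{pool} is a set of nodes that changes by entries and exits. Each pool is served by a \defn{child} instance. A node that enters the pool is assigned an unused node of the child, unless it already has one. The child receives all present and future edges between assigned nodes. Exits are not passed on. When the child runs out of unused nodes, we discard it and start a new one from the current pool, with twice as many nodes as the pool has. Clusters that were already reported are kept.

Suppose that a pool never has more than $s$ nodes and has $I$ entries in all. A child started from $x$ nodes is discarded only after $I'>x$ further entries, and its successor starts from at most $x+I'\le2I'$ nodes. So each child has at most $2s$ nodes, and together they have at most $4I$. Their sizes $N_i$ satisfy
\begin{equation}\label{eq:pool}
\sum_iN_i^{1+\delta}=O(Is^\delta).
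\end{equation}

\subsection{Levels}\label{sec:levels}
The pools come from a constant number of levels, each of which scales one matrix.

A \defn{weighting of degree $D$} consists of constants $\kappa>0$ and $C\ge1$ and explicitly maintained weights $0<a_v,b_v\le e^{O(K)}$. Its \defn{kernel} is $M(u,v)=a_ue^{-\kappa d(u,v)}b_v$. We require the following.
\begin{description}
\item[(W1)] $a_u\le Ce^{\kappa d(u,v)}a_v$ and $b_v\le Ce^{\kappa d(u,v)}b_u$ for all $u,v$.
\item[(W2)] The entries of $M$ are at most $1$, and its row and column sums are at most $D$.
\item[(W3)] The weights change $\tO(N)$ times in total.
\end{description}

Set $D_0=N$, $D_1=N/Z$, and $D_{j+1}=\max\{1,D_j/Q\}$ for $j\ge1$. \defn{Level $j$} receives a weighting of degree $D_j$ and outputs one of degree $D_{j+1}$. The last level is the first $j\ge1$ with $D_{j+1}=1$, so there are $O(1/\delta^2)$ levels. Level $0$ receives $a_v=b_v=1$ with $\kappa=1/2$ and $C=1$. In each step we update the levels in order, and then the pools and children.

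Fix a level, and write $D=D_j$, $D'=D_{j+1}$ and $q=D/D'$. The level studies the scaling equations with
\[
A(u,v)=\frac{M(u,v)^2}{D'},\qquad
(\chi,\sigma)=\begin{cases}(1,e^{-K})&\text{at level }0,\\ (0,1)&\text{at all other levels.}\end{cases}
\]
We reserve $y,\alpha,\beta,\mu$ for their exact solution, which the algorithm never computes.

At the start, each node $u$ draws an independent uniform $\omega_u\in[0,1]$ for this level. The \defn{sample} is $P=\{u:\omega_u\le p\}$, where $p=\min\{1,\Lambda^2/(\xi^2D')\}$. We also set $\tau=\xi\sigma^2/q$ and $\tau_0=\tau/(2C)$.

\subparagraph*{Lists.}
Each $u\in P$ runs a search from $u$, restarted whenever a weight of $u$ changes. Let $\hat d(v)$ be its estimate for $v$, with $\hat d(u)=0$. The \defn{out-list} of $u$ contains the nodes $v$ whose \defn{value} $a_ue^{-\kappa\hat d(v)}b_v$ is at least $\tau_0$. A node is \defn{opened} when it is first listed, and it stays open until the search restarts. The search runs on the subgraph formed by the out-edges of open nodes. In each step, all new weights are installed before any node is opened.

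The \defn{in-list} of $u$ is defined symmetrically, and its values estimate $M(v,u)$. For a pair with an endpoint in $P$, let $\hat M(u,v)$ be the value in the out-list of $u$ if $u\in P$, and the value in the in-list of $v$ otherwise. It is $0$ if the node is not listed.

\subparagraph*{Tracking the Solution.}
Let $\tilde F$ be the map obtained from~\eqref{eq:scale} by summing only over $P$ and replacing $A$ with $\tilde A=\hat M^2/(pD')$, squared entrywise. We maintain a point $\hat y$ in the box with $\|\tilde F(\hat y)-\hat y\|_\infty\le\xi$, and we store the sums that appear in $\tilde F(\hat y)$. Initially all coordinates are $-2K$.

The equations of the sampled nodes are exactly the scaling equations of $\tilde A$ restricted to $P\times P$. We apply changes to this matrix one entry at a time, and after each we assign $\hat y_i\gets\tilde F_i(\hat y)$ to the coordinate of its row. Then we make the same assignment to any sampled coordinate with $|\tilde F_i(\hat y)-\hat y_i|>\xi$, until none is left.

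The two coordinates of an unsampled node appear only in its own two equations. Whenever one of its sums changes, we iterate these two equations $\tO(1)$ times. By contraction, this restores the error bound.

\subparagraph*{The Next Weighting.}
We keep a lazy copy $\bar y$ of $\hat y$. Once $\hat y$ has been updated for the step, we reset $\bar y_i\gets\hat y_i$ wherever the two differ by more than $1/4$. Let $\bar\alpha_v,\bar\beta_v$ be the corresponding numbers $e^{\bar y_i-1/3}$. The level outputs
\[
a'_v=a_v^2\bar\alpha_v/2,\qquad b'_v=b_v^2\bar\beta_v,\qquad\kappa'=2\kappa,\qquad C'=2C^2 .
\]

\subsection{Choosing the Pools}\label{sec:pools}
Every list at a level $j\ge1$ is a pool. Level $0$ supplies two more kinds of pools. There we have $\mu(u,v)=\alpha_ue^{-d(u,v)}\beta_v/D_1$, and for $u\in P$ we maintain $\hat\mu(u,v)=\bar\alpha_u\hat M(u,v)^2\bar\beta_v/D_1$.

\subparagraph*{Row Pools.}
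For each node $u$, let $h_u=\max\{\omega_u/\Lambda^2,L/N\}$. Each $u\in P$ has a pool $X_u$. A node $v$ enters $X_u$ when $\hat\mu(u,v)\ge h_u/15$ and leaves when $\hat\mu(u,v)<h_u/150$.

\subparagraph*{The Diffuse Pool.}
Define
\[
\nu(u,v)=\min\{\mu(u,v),L/N\},\qquad\varphi_v=\sigma\beta_v+\sum_u\nu(u,v).
\]
We maintain the estimate $\hat\varphi_v=\sigma\bar\beta_v+p^{-1}\sum_{u\in P}\min\{\hat\mu(u,v),L/N\}$. A node is \defn{flagged} when $\hat\varphi_v\ge1/50$, and loses its flag when $\hat\varphi_v<1/1000$. The pool $X_*$ consists of the flagged nodes that are not settled.

\subsection{Vertex Label Data Structure}\label{sec:labels}
A vertex can lie in many clusters, so we answer queries through labels. Fix a scale $R$, and consider the undirected incidence graph between the vertices of $G$ and the clusters. It only gains edges.

Give the vertices of $G$ random ranks, let $k=\lceil4\Lambda\rceil$, and draw $i$ uniformly from $\{1,\dots,k\}$. For each vertex or cluster $x$ and each $j\le2k$, we store the least rank within $j$ hops of $x$. After an insert we update these values in increasing order of $j$, passing them along new edges and from entries that changed. The \defn{label} of a vertex is the least rank within $2i$ hops.

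We keep $\Theta(\log m)$ independent copies. Scale $R$ \defn{accepts} a pair of vertices if their labels agree in some copy.

\section{Running Time Analysis}\label{sec:analysis}
We first bound the work inside one instance, and then the sizes of its children.

When we analyze a level, we condition on the randomness of all earlier levels and all ancestor instances. This fixes the input of the level at every step, and hence fixes its exact solution, independently of its own sample. Bernstein's inequality and the choice of $p$ give two facts.
\begin{description}
\item[(S1)] For fixed numbers $x_w\in[0,2/D']$ with sum at most $2$, with high probability $p^{-1}\sum_{w\in P}x_w$ is within $\xi$ of $\sum_wx_w$.
\item[(S2)] A fixed set of at least $D'/2$ nodes meets $P$ with high probability.
\end{description}
We use these facts, and one further event in Lemma~\ref{lem:top}, a constant number of times for each level, step and node. An instance \defn{errs} at the first step at which one of these events fails. For the analysis, we freeze an instance and its descendants just before that step. The lemmas below describe this frozen process. In Lemma~\ref{lem:total} we show that, with high probability, nothing is frozen.

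Lemmas~\ref{lem:monotone} to~\ref{lem:track} assume that the level receives a weighting. This holds at level $0$, and Lemma~\ref{lem:track} supplies the induction step. We begin by showing that scaling respects the direction of paths.

\begin{lemma}\label{lem:monotone}
Let $c=C^2e^{2\kappa d(u,v)}$. Then $a_u^2\alpha_u\le c\,a_v^2\alpha_v$ and $b_v^2\beta_v\le c\,b_u^2\beta_u$. Moreover, $\mu(u,v)\le2/D'$.
\end{lemma}
\begin{proof}
We may assume that $d(u,v)$ is finite. At level $0$ we have $c=e^{d(u,v)}\ge1$. The triangle inequality gives $A(v,w)\le cA(u,w)$ and $A(w,u)\le cA(w,v)$ for all $w$. Let $\rho=\max\{\alpha_u/\alpha_v,\beta_v/\beta_u\}$. Comparing the equations~\eqref{eq:scale} for $u$ and $v$ summand by summand gives $\rho\le\max\{c,\rho\}^\theta$. Since $\theta<1$, it follows that $\rho\le c$. Hence $D'\mu(u,v)=\alpha_u\beta_v/c\le\alpha_v\beta_v\le2$ by~\eqref{eq:balance}.

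At any other level, $a_u^2\alpha_u=f(a_u^2,S_u)$, where
\[
f(x,S)=x(1+xS)^{-\theta},\qquad S_u=\frac1{D'}\sum_we^{-2\kappa d(u,w)}b_w^2\beta_w .
\]
The function $f$ increases in $x$ and decreases in $S$. We have $a_u^2\le ca_v^2$ by (W1), and $S_u\ge S_v/c$ by the triangle inequality. Thus $f(a_u^2,S_u)\le f(ca_v^2,S_v/c)=cf(a_v^2,S_v)$. The claim for $\beta$ is symmetric. Finally, $\alpha$, $\beta$ and $M$ are all at most $1$, so $\mu\le1/D'$.
\end{proof}

Next we show that the lists find all large entries of the kernel.

\begin{lemma}\label{lem:lists}
A listed value is at most the entry of $M$ that it estimates. If $M(u,v)\ge\tau$ and $u\in P$, then $v$ is in the out-list of $u$ with value at least $e^{-\xi}M(u,v)$. The same holds for in-lists.

Each list has $\tO(qD)$ nodes. In expectation, the lists change $\tO(Nq^2)$ times and take time $Nq^2m^{o(1)}$, and $\tO(p^2NqD+pN)$ of the changes concern pairs in $P\times P$.
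\end{lemma}
\begin{proof}
The upper bound holds because searches never underestimate. Suppose that $M(u,v)\ge\tau$. Then $d(u,v)=O(K)$, which is within the range of a search. By (W1), every node $w$ on a shortest path from $u$ to $v$ has $M(u,w)\ge M(u,v)/C\ge2\tau_0$. If the nodes before $w$ are open, then $\hat d(w)\le d(u,w)+\xi/\kappa$, so $w$ is listed and open. Induction along the path proves the lower bound.

Call a pair \defn{heavy} if its entry in $M$ is at least $\tau_0$. Only heavy pairs are listed. A node lies in $\tO(qD)$ heavy pairs at a time. This follows from (W2) when $\sigma=1$, and from $D=N$ at level $0$.

A \defn{spell} of a pair is a maximal time interval in which the pair is heavy and the weights of both endpoints are constant. Distances only decrease, so a spell lasts until a weight of an endpoint changes or the input ends. By (W3) there are $\tO(NqD)$ spells, of which $\tO(N)$ belong to pairs $(v,v)$. Spells do not depend on $P$, and a value changes $\tO(1)$ times per spell. A given endpoint is sampled with probability $p$, and two distinct endpoints with probability $p^2$. Since $pD=\tO(q)$, the bounds on changes follow.

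Each opening in a forward search can be charged to a different spell whose first endpoint is sampled, and it adds $O(1)$ edges to that search. Each node $v$ records the searches that opened it, so that new edges can be forwarded. It also keeps the searches that reached it in a balanced tree, ordered by $a_ue^{-\kappa\hat d(v)}$. When $b_v$ changes, we can therefore visit just the out-lists that contain $v$ before or after the change. Backward searches are symmetric. The time bound follows.
\end{proof}

The point $\hat y$ depends on the sample in a complicated way. Contraction lets us apply concentration only at the exact solution, which is independent of the sample.

\begin{lemma}\label{lem:track}
After every step, $\alpha_v/2\le\bar\alpha_v\le\alpha_v$ and $\beta_v/2\le\bar\beta_v\le\beta_v$ for all $v$. The output of the level is a weighting of degree $D'$. The level takes expected time $Nq^4m^{o(1)}$.
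\end{lemma}
\begin{proof}
\emph{Accuracy.} Multiply the sampled sum in the equation for $\alpha_v$, evaluated at $y$, by $\alpha_v$. By Lemma~\ref{lem:lists}, the result lies between
\[
\frac{e^{-2\xi}}p\sum_{w\in P:\,M(v,w)\ge\tau}\mu(v,w)\qquad\text{and}\qquad\frac1p\sum_{w\in P}\mu(v,w).
\]
By Lemma~\ref{lem:monotone} and~\eqref{eq:balance}, fact (S1) applies to both sums. The omitted entries have little mass, because (W2) gives
\begin{equation}\label{eq:tail}
\sum_{w:\,M(v,w)<\tau}\mu(v,w)\le\sigma^{-2}\tau D/D'=\xi .
\end{equation}
So sampling changes the first expression in~\eqref{eq:balance}, which is close to $1$, by $O(\xi)$. The same holds for columns. Hence $\|\tilde F(y)-y\|_\infty=O(\xi)$. Since $\tilde F$ is $\theta$-Lipschitz,
\[
\|\hat y-y\|_\infty\le\xi+\theta\|\hat y-y\|_\infty+O(\xi).
\]
Thus $\|\hat y-y\|_\infty=O(\xi/\lambda)\le1/20$, and $\|\bar y-y\|_\infty\le0.3$. This gives the first claim.

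\emph{The output.} Property (W1) follows from Lemma~\ref{lem:monotone}. The new kernel is at most $D'\mu/2$ entrywise, so (W2) follows from Lemma~\ref{lem:monotone} and~\eqref{eq:balance}. Between consecutive resets of $\bar y_i$, the exact coordinate $y_i$ moves by at least $0.15$. Apply Lemma~\ref{lem:touch}, touching a node whenever one of its input weights changes. There are $\tO(N)$ resets, which proves (W3).

\emph{Time.} Consider the objective of the sampled system on $P\times P$ at $\hat y$. It starts at $O(K|P|)$ and never falls below $-O(K|P|)$. By (F1) and (F2), a change of one entry together with the assignment to its row raises it by at most $5K$. Every other assignment lowers it by at least $\lambda\xi^2/4$. By Lemma~\ref{lem:lists}, the expected number of assignments to sampled coordinates is $\tO(p^2NqD+pN)$.

Each such assignment changes $\tO(qD)$ stored sums, since nonzero entries belong to heavy pairs. Each changed sum causes $\tO(1)$ work apart from further assignments to sampled coordinates. The total is $\tO(Nq^4)$, to which we add the cost of the lists.
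\end{proof}

We now turn to the pools of level $0$. The lists of later levels are polynomially smaller than $N$, so they can afford the unspecified logarithmic factors above. The pools of level $0$ will be smaller only by a factor $L$. For them we need a bound on entries that does not grow with $L$ or $K$. It comes from the following lemma.

\begin{lemma}\label{lem:energy}
At level $0$, at every step, $0\le\Phi^*(A)=O(N\Lambda)$ and
\[
K\sum_v\sigma(\alpha_v+\beta_v)+\sum_{u,v:\,d(u,v)<\infty}\mu(u,v)\,d(u,v)=O(N\Lambda).
\]
\end{lemma}
\begin{proof}
Since $(e^{-\lambda s}-1)/\lambda\ge-s$, we have $\Phi^*(A)\ge\sum_v(\alpha_v\beta_v-\ln(\alpha_v\beta_v))\ge0$.

The objective is jointly convex in $y$ and the logarithms of its nonzero coefficients. Consider the point where $\sigma$ and all nonzero factors $e^{-d(u,v)}$ are raised to $1$, and every $\alpha_v$ and $\beta_v$ equals $Z^{-1/2}$. Since $D_1=N/Z$, the value there is at most $4N+O(N\ln Z)=O(N\Lambda)$.

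This value is at least that of the tangent plane at the solution with the true coefficients. There the derivative in $y$ vanishes, and the derivative in the logarithm of a coefficient is the corresponding term. We raised these logarithms by $K$ and by $d(u,v)$, respectively. So $\Phi^*(A)$ plus the displayed expression is $O(N\Lambda)$, and both are nonnegative.
\end{proof}

Thus $\mu$ is nearly a circulation, and its average step is short. The next lemma shows that a node which receives its mass from many others usually has a short way back to them.

\begin{lemma}\label{lem:recur}
At level $0$, let $\psi_v=\sum_{z:\,\rt(z,v)>K}\nu(z,v)$. At every step, $\sum_v\psi_v^2=O(N/L)$.
\end{lemma}
\begin{proof}
Let $g(u,v)=\min\{1,d(u,v)/K\}$, which satisfies the triangle inequality. Recall that $\Lambda/K=L^{-2}$. By Lemma~\ref{lem:energy} and~\eqref{eq:balance},
\begin{equation}\label{eq:circ}
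\sum_{u,v}\mu(u,v)g(u,v)=O(N/L^2),\qquad
\sum_v\Big|\sum_w\mu(v,w)-\sum_u\mu(u,v)\Big|=O(N/L^2).
\end{equation}
Let $f$ map the nodes to $[0,1]$ and satisfy $f(v)-f(u)\le g(u,v)$ for all $u,v$. Then $|f(u)-f(v)|\le f(u)-f(v)+2g(u,v)$, so~\eqref{eq:circ} gives
\begin{equation}\label{eq:test}
\sum_{u,v}\mu(u,v)\,|f(u)-f(v)|=O(N/L^2).
\end{equation}
For any node $x$, this applies to $f=g(x,\cdot)$ and to $f=1-g(\cdot,x)$.

If $\rt(z,v)>K$, then $g(v,z)+g(z,v)\ge1$. Therefore
\[
\sum_v\psi_v^2\le\sum_{v,u,z}\nu(u,v)\,\nu(z,v)\,\big(g(v,z)+g(z,v)\big).
\]
The last factor is at most
\[
|g(v,z)-g(u,z)|+|g(u,z)-g(u,v)|+g(u,v)+g(z,v).
\]
For the first summand, use $\nu(z,v)\le L/N$ and apply~\eqref{eq:test} with $f=1-g(\cdot,z)$ for each of the $N$ choices of $z$. Its contribution is $O(N/L)$. For the second, use $\nu(u,v)\le L/N$ and apply~\eqref{eq:test} to the pairs $(z,v)$ with $f=g(u,\cdot)$, for each $u$. Its contribution is also $O(N/L)$. The column sums of $\nu$ are at most $2$, so by~\eqref{eq:circ} the last two summands contribute $O(N/L^2)$.
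\end{proof}

We next record the accuracy of the estimates that control the pools. At level $0$, an entry with $M(u,v)<\tau$ has $\mu(u,v)\le\sigma^{-2}\tau/D_1=\xi/N$. For the other entries with $u\in P$, Lemmas~\ref{lem:lists} and~\ref{lem:track} give $\hat\mu\ge\mu/5$. Hence, for $u\in P$,
\begin{equation}\label{eq:mu}
\hat\mu(u,v)\le\mu(u,v),\qquad\text{and}\qquad\hat\mu(u,v)\ge\mu(u,v)/5\ \text{ if }\mu(u,v)\ge1/N .
\end{equation}
Apply (S1) to column $v$ of $\nu$, with and without the entries that have $M<\tau$. Together with the column version of~\eqref{eq:tail}, this gives
\begin{equation}\label{eq:phi}
\varphi_v/5-2\xi\le\hat\varphi_v\le\varphi_v+\xi .
\end{equation}

\begin{lemma}\label{lem:pools}
Each pool of level $0$ has $O(N/L)$ nodes at all times. Together these pools have $O(N\Lambda^6)$ entries in expectation.
\end{lemma}
\begin{proof}
\emph{Sizes.} Every $v\in X_u$ has $\mu(u,v)\ge L/(150N)$, and row $u$ of $\mu$ sums to at most $2$. So $|X_u|=O(N/L)$.

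Let $v\in X_*$. By~\eqref{eq:phi}, $\varphi_v\ge1/2000$. As $v$ is not settled, no hub is within roundtrip distance $K$ of $v$. By (S2), fewer than $D_1$ nodes are that close, and they contribute at most $D_1L/N=L/Z=o(1)$ to $\varphi_v$. So $\sigma\beta_v\ge10^{-4}$ or $\psi_v\ge10^{-4}$. By Lemmas~\ref{lem:energy} and~\ref{lem:recur}, only $O(N/L)$ nodes satisfy either condition.

\emph{Entries.} The matrix of level $0$ only grows, and its optimum rises by $O(N\Lambda)$ in total. Lemmas~\ref{lem:stable} and~\ref{lem:dyadic} give
\[
\sum_{u,v}\Var\big(\sqrt{\mu(u,v)}\big)=O(N\Lambda^3).
\]
By~\eqref{eq:mu}, $\mu(u,v)\ge h_u/15$ when $v$ enters $X_u$, and $\mu(u,v)<h_u/30$ when it leaves. Let $\mu_0$ be the matrix before the first step; its entries sum to $O(N)$. The number of times $v$ enters $X_u$ is
\[
O(1/h_u)\cdot\Big(\mu_0(u,v)+\Var\big(\sqrt{\mu(u,v)}\big)\Big).
\]
The second factor does not depend on the sample, and
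\[
\mathbb E[1/h_u]\le\int_0^1\min\{\Lambda^2/s,N\}\,ds=O(\Lambda^3).
\]
So the row pools have $O(N\Lambda^6)$ entries in expectation.

Finally, $\sqrt{\varphi_v}$ is the Euclidean norm of the vector with coordinates $\sqrt{\sigma\beta_v}$ and $\sqrt{\nu(u,v)}$ for all $u$. Hence $(\sqrt{\varphi_v})_v$ is a $1$-Lipschitz function of the square roots of the terms. The same two lemmas give $\sum_v\Var(\sqrt{\varphi_v})=O(N\Lambda^3)$. By~\eqref{eq:phi}, $\varphi_v\ge0.019$ when $v$ gains its flag and $\varphi_v\le0.006$ when it loses it. Settled nodes stay settled, so $X_*$ has $O(N\Lambda^3)$ entries.
\end{proof}

We can now bound the whole recursion.

\begin{lemma}\label{lem:total}
Every child has at most half as many nodes as its parent. The frozen process for a root instance takes expected time $m^{1+5\delta+o(1)}$. With high probability, no instance errs.
\end{lemma}
\begin{proof}
A list at a level $j\ge1$ has $\tO(QN/Z)$ nodes, and these lists have $\tO(NQ^2)$ entries in expectation. With Lemma~\ref{lem:pools}, this shows that every pool has $o(N)$ nodes, which gives the first claim. By~\eqref{eq:pool}, the sizes $N_i$ of all children of an instance satisfy
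\begin{align*}
\mathbb E\sum_iN_i^{1+\delta}&\le N^{1+\delta}\Big(O(\Lambda^6L^{-\delta})+\tO(Q^{2+\delta}Z^{-\delta})\Big)\\
&\le N^{1+\delta}\Big(O(1/\Lambda)+\tO(m^{-\delta^2/4})\Big)\le N^{1+\delta}/2 .
\end{align*}
So the expected total size of all instances is at most $2(3m)^{1+\delta}$.

One instance takes expected time $NZ^4m^{o(1)}$, not counting its children. For the levels, this is Lemma~\ref{lem:track}. There are $\tO(Z)$ hubs in expectation, and each costs $Nm^{o(1)}$. The estimates $\hat\mu$ and $\hat\varphi$ need $O(1)$ work per list change, $O(|P|)$ work per change of some $\bar\beta_v$, and $O(N)$ work per change of a sampled $\bar\alpha_u$. Each change of the last kind is charged to an assignment in Lemma~\ref{lem:track}. Since degrees are bounded, forwarding edges costs $\tO(1)$ per node of a child. Summing over instances gives the time bound.

Given the randomness of its ancestors, an instance errs with probability at most $m^{-c}$, for any constant $c$. The expected number of instances is $O(m^2)$, so with high probability none errs.
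\end{proof}

\section{Correctness}\label{sec:correctness}
We show that the recursion loses no short closed walk. Fix an instance with $N>Z$ that has not erred, a step, a short closed walk $\Gamma$, and a node $v$ on $\Gamma$. Every $w$ on $\Gamma$ has $d(v,w)+d(w,v)\le1$. Let $M_j$ be the kernel received by level $j$.

\begin{lemma}\label{lem:lower}
If $M_1(v,v)\ge1/32$, then some list at a level $j\ge1$ contains $\Gamma$.
\end{lemma}
\begin{proof}
Consider a level $j\ge1$. By (W1) and the triangle inequality, every $w$ on $\Gamma$ and every node $x$ satisfy
\begin{equation}\label{eq:walk}
M_j(w,x)\ge\frac{M_j(v,x)}{Ce^\kappa},\qquad M_j(x,w)\ge\frac{M_j(x,v)}{Ce^\kappa}.
\end{equation}
Suppose that $\alpha_v<1/2$ at this level. Since $\beta\le1$, equation~\eqref{eq:scale} gives $\sum_xM_j(v,x)^2>D'$. By (W2), entries below $1/(2q)$ contribute at most $D'/2$ to this sum, and each other entry contributes at most $1$. So at least $D'/2$ nodes $x$ have $M_j(v,x)\ge1/(2q)$. By (S2), one of them is sampled. For this $x$, inequality~\eqref{eq:walk} gives $M_j(w,x)\ge\xi/q=\tau$ for all $w$ on $\Gamma$. By Lemma~\ref{lem:lists}, the in-list of $x$ contains $\Gamma$. The case $\beta_v<1/2$ is symmetric.

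If neither case occurs at any level $j\ge1$, then Lemma~\ref{lem:track} gives $M_{j+1}(v,v)\ge M_j(v,v)^2/32$ each time. So at the last level $M_j(v,v)$ is at least a positive constant. There $p=1$, and $v$ itself is sampled. By~\eqref{eq:walk} with $x=v$, its out-list contains $\Gamma$.
\end{proof}

\begin{lemma}\label{lem:top}
Some pool, or the cluster of some hub, contains $\Gamma$.
\end{lemma}
\begin{proof}
If a node of $\Gamma$ is settled by a hub $u$, then every $w$ on $\Gamma$ has $\rt(u,w)\le K+2$ and lies in the cluster of $u$. So assume that no node of $\Gamma$ is settled.

Work at level $0$. By Lemma~\ref{lem:monotone}, every $w$ on $\Gamma$ has $\beta_w\ge e^{-d(w,v)}\beta_v$. Hence $\mu(u,w)\ge\mu(u,v)/e$ for all $u$, and $\varphi_w\ge\varphi_v/e$. Let $B=\{u:\mu(u,v)>L/N\}$. By~\eqref{eq:balance},
\[
\alpha_v\beta_v+\varphi_v+\sum_{u\in B}\mu(u,v)\ge0.9 ,
\]
so one of the three summands is at least $0.3$.
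\begin{enumerate}
\item If $\alpha_v\beta_v\ge0.3$, then $M_1(v,v)\ge0.3/8>1/32$, and Lemma~\ref{lem:lower} applies.
\item If $\varphi_v\ge0.3$, then every $w$ on $\Gamma$ has $\varphi_w\ge0.11$, and is flagged by~\eqref{eq:phi}. So $X_*$ contains $\Gamma$.
\item Otherwise $\sum_{u\in B}\mu(u,v)\ge0.3$. Each $u\in B$ has $h_u\le\mu(u,v)$ independently with probability $\min\{1,\Lambda^2\mu(u,v)\}$. So some $u\in B$ does, except with probability $e^{-0.3\Lambda^2}$. This is the further event announced in Section~\ref{sec:analysis}. Such a node has $\omega_u\le2\Lambda^2/D_1$, so it is sampled. By~\eqref{eq:mu}, every $w$ on $\Gamma$ has $\hat\mu(u,w)\ge h_u/(5e)\ge h_u/15$. So $X_u$ contains $\Gamma$.\qedhere
\end{enumerate}
\end{proof}

The two theorems now follow.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Run $\Theta(1/\delta)$ independent copies of the algorithm on the root instance, and stop each copy after $m^{1+6\delta}$ operations. Report the clusters of all copies. By Lemma~\ref{lem:total} and Markov's inequality, a copy errs or is stopped with probability at most $m^{-\delta+o(1)}$. So with high probability some copy does neither.

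In that copy, every short closed walk lies in a cluster at all times. We prove this by induction on $N$. If $N\le Z$, any node of the walk is a hub whose cluster contains it. Otherwise Lemma~\ref{lem:top} places the walk in a cluster or in a pool. In the second case it is a short closed walk of a smaller child. By Section~\ref{sec:model}, any two distinct vertices with $\rt_G(u,v)\le R$ therefore share a cluster.

Apart from unused nodes, every instance is a subgraph of the root instance, and searches never underestimate. So in every copy, two vertices of a cluster have roundtrip distance at most $4(K+3)R$ in $G$. Finally, $K=(\log m)^{O(1/\varepsilon)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Maintain the clusters and labels for $R=1,2,4,\dots$, up to the first power of two that is at least $2nW$. There are $O(\log(mW))=O(m)$ scales, so we may take a union bound over scales, times and pairs.

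Each value stored in Section~\ref{sec:labels} is the least rank in a growing set that is independent of the ranks. With high probability it changes $O(\log m)$ times. The labels of one scale therefore cost $\tO(1)$ per edge of the incidence graph, and that graph has $O(m^{1+6\delta})$ edges. Summing over scales proves part~1.

If scale $R$ accepts $(u,v)$, then a chain of at most $2k$ clusters joins $u$ to $v$. So $\rt_G(u,v)\le8k(K+3)R$. Conversely, suppose that $u$ and $v$ share a cluster. Let $B_i(u)$ be the set of vertices within $2i$ hops of $u$ in the incidence graph. Both $B_i(u)$ and $B_i(v)$ contain $B_{i-1}(u)$ and are contained in $B_{i+1}(u)$. So the labels in one copy differ with probability at most
\[
\frac1k\sum_{i=1}^k\Big(1-\frac{|B_{i-1}(u)|}{|B_{i+1}(u)|}\Big)\le\frac1k\sum_{i=1}^k\ln\frac{|B_{i+1}(u)|}{|B_{i-1}(u)|}\le\frac{2\ln n}k\le\frac12 .
\]
Thus, with high probability, every scale $R\ge\rt_G(u,v)$ accepts $(u,v)$.

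To answer a query with $u\ne v$, return $\infty$ if the largest scale rejects. Otherwise use binary search to find an accepting scale $R$ such that $R=1$ or scale $R/2$ rejects. Return $8k(K+3)R$. Since $\rt_G(u,v)>R/2$, the stretch is at most $16k(K+3)=(\log m)^{O(1/\varepsilon)}$. We test $O(\log\log(mW))$ scales, each in time $O(\log m)$. This proves part~2.

For part~3, store for each vertex $v$ the least scale $R$ at which it shares a cluster with another vertex. A shortest cycle through $v$ has length between $R/2$ and $4(K+3)R$. If there is no such scale, $v$ lies on no cycle. The minimum over all vertices estimates the girth.
\end{proof}

\section{Conclusion}
Roundtrip distances in an incremental directed graph can be maintained with polylogarithmic stretch in amortized time $O(m^{\varepsilon}\log2W)$, against an oblivious adversary and without a prediction of the input. Our hidden factors grow quickly with $1/\varepsilon$, and we have not implemented the algorithm.

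Two questions remain. Constant stretch is possible in time $m^{1+\varepsilon}$ for the girth of a static graph~\cite{clrs}, and we do not know whether it is possible under inserts. It would also be useful to know whether a good prediction of the edge sequence gives a roundtrip structure as simple as the SCC structure of~\cite{deng}.

\begin{thebibliography}{99}\small
\bibitem{bernstein} A.~Bernstein. Maintaining shortest paths under deletions in weighted directed graphs. \emph{SIAM J. Comput.}, 2016.
\bibitem{bc} A.~Bernstein and S.~Chechik. Incremental topological sort and cycle detection in $\tilde O(m\sqrt n)$ expected total time. \emph{SODA}, 2018.
\bibitem{bhi} S.~Bhattacharya, M.~Henzinger, and G.~F. Italiano. Deterministic fully dynamic data structures for vertex cover and matching. \emph{SODA}, 2015.
\bibitem{bfnp} J.~van den Brand, S.~Forster, Y.~Nazari, and A.~Polak. On dynamic graph algorithms with predictions. \emph{SODA}, 2024.
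\bibitem{cl} S.~Chechik and G.~Lifshitz. Roundtrip all-pairs shortest paths in directed graphs. arXiv:2611.05311, 2026.
\bibitem{clrs} S.~Chechik, Y.~P. Liu, O.~Rotem, and A.~Sidford. Constant girth approximation for directed graphs in subquadratic time. \emph{STOC}, 2020.
\bibitem{chen} L.~Chen, R.~Kyng, Y.~P. Liu, S.~Meierhans, and M.~Probst Gutenberg. Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. \emph{STOC}, 2024.
\bibitem{cpsv} L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. \emph{Math. Comp.}, 2018.
\bibitem{cohen} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem{cw} L.~Cowen and C.~G. Wagner. Compact roundtrip routing in directed networks. \emph{J. Algorithms}, 2004.
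\bibitem{csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 1975.
\bibitem{cui} B.~Cui, H.~Li, X.~Miao, and H.~Wang. Partially dynamic single-source shortest paths in almost-linear time. arXiv:2610.07468, 2026.
\bibitem{dv} M.~Dalirrooyfard and V.~Vassilevska Williams. Conditionally optimal approximation algorithms for the girth of a directed graph. \emph{ICALP}, 2020.
\bibitem{deng} R.~Deng, S.~McCauley, A.~Niaparast, H.~Niaparast, B.~Ptak, S.~Quintanilla, S.~Singh, and N.~Vosburg. Incremental strongly connected components with predictions. arXiv:2604.26062, 2026.
\bibitem{hkns} M.~Henzinger, S.~Krinninger, D.~Nanongkai, and T.~Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. \emph{STOC}, 2015.
\bibitem{karczmarz} A.~Karczmarz. Fully dynamic algorithms for minimum weight cycle and related problems. \emph{ICALP}, 2021.
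\bibitem{kt} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \emph{J. ACM}, 2002.
\bibitem{ll} A.~Lewko and M.~Lewko. Estimates for the square variation of partial sums of Fourier series and their rearrangements. \emph{J. Funct. Anal.}, 2012.
\bibitem{liu} Y.~P. Liu. Incremental shortest paths in almost linear time via a modified interior point method. arXiv:2506.19207, 2025.
\bibitem{mmnns} S.~McCauley, B.~Moseley, A.~Niaparast, H.~Niaparast, and S.~Singh. Incremental approximate single-source shortest paths with predictions. \emph{ICALP}, 2025.
\bibitem{prstv} J.~Pachocki, L.~Roditty, A.~Sidford, R.~Tov, and V.~Vassilevska Williams. Approximating cycles in directed graphs: Fast algorithms for girth and roundtrip spanners. \emph{SODA}, 2018.
\bibitem{rtz} L.~Roditty, M.~Thorup, and U.~Zwick. Roundtrip spanners and roundtrip routing in directed graphs. \emph{ACM Trans. Algorithms}, 2008.
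\bibitem{sinkhorn} R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.}, 1964.
\end{thebibliography}

\end{document}
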